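\documentclass{article}
\usepackage[centering,total={410pt,610pt}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title{Tight Complexity in Subgradient Norm\\ of Proximal Algorithms on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gu and Yang proved that the proximal point algorithm with step sizes $\alpha_1,\dots,\alpha_N$, started within distance $R$ of a minimizer, finds a subgradient of norm at most $R/\sum_i\alpha_i$. We show that on the class of Hadamard manifolds this is the exact minimax complexity: no deterministic algorithm using the same proximal steps has a better guarantee. When the curvature is at least $-\kappa^2$, we show that the complexity is
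\[
\min\Bigl\{\frac{R}{\sum_i\alpha_i},\ \frac{(1+\kappa R)R}{(\sum_i\sqrt{\alpha_i})^2}\Bigr\}
\]
up to absolute constants, for all step sizes and without logarithmic factors. Both results have counterparts for function values. As a by-product, smooth convex minimization on hyperbolic space requires $\Omega(\sqrt{\kappa R\cdot LR^2/\eps})$ gradient evaluations for small accuracy $\eps$, so that curvature multiplies the accelerated rate.

\bigskip
\noindent\textbf{Keywords:} proximal point algorithm, subgradient norm, Hadamard manifold, oracle complexity, acceleration.
\end{abstract}

\section{Introduction}

Let $M$ be a Hadamard manifold, that is, a complete, simply connected Riemannian manifold of nonpositive sectional curvature. We study the problem
\begin{equation}\label{model}
\min_{x\in M} f(x),
\end{equation}
where $f:M\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and convex along geodesics. We write $\mathcal F(M)$ for this class, $x_*$ for a minimizer and $f_*=f(x_*)$. Examples of $M$ are $\R^n$ with any weighted Euclidean norm, hyperbolic space, and the positive definite matrices with the affine-invariant metric.

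Let $d$ be the distance on $M$ and $\log_x$ the inverse of $\exp_x$. A tangent vector $g$ at $x$ belongs to $\partial f(x)$ if $f(p)\ge f(x)+\langle g,\log_xp\rangle$ for all $p$. We put $|\partial f|(x)=\inf\{\|g\|:g\in\partial f(x)\}$, with $\inf\emptyset=+\infty$. The proximal mapping is
\[
\prox_{\alpha f}(y)=\argmin_{x\in M}\Bigl\{\alpha f(x)+\frac12d(x,y)^2\Bigr\},\qquad \alpha>0.
\]
Algorithm~\ref{alg} describes every deterministic way of using $N$ proximal steps of prescribed sizes.

\begin{algorithm}[h]
\caption{A general proximal algorithm}\label{alg}
\SetKwInOut{Input}{input}
\Input{$M$, a point $x_0\in M$, a bound $R\ge d(x_0,x_*)$, step sizes $\alpha_1,\dots,\alpha_N>0$.}
\For{$k=1:N$}{choose any $y_k\in M$ from the information received so far\;
receive $x_k=\prox_{\alpha_kf}(y_k)$ and $f(x_k)$\;}
choose any output $\hat x\in M$ from the information received.
\end{algorithm}

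\noindent Each step yields the subgradient
\[
g_k=\alpha_k^{-1}\log_{x_k}y_k\in\partial f(x_k),\qquad \|g_k\|=d(x_k,y_k)/\alpha_k .
\]
The proximal point algorithm (PPA) is the choice $y_k=x_{k-1}$, $\hat x=x_N$. It is due to Martinet \cite{Mar70} and Rockafellar \cite{Roc76}, and was carried over to Hadamard manifolds by Ferreira and Oliveira \cite{FO02}; see also \cite{Bac14}. Throughout, $\kappa\ge0$ is such that the curvature of $M$ is at least $-\kappa^2$, and
\[
\sigma=\sum_{i=1}^N\alpha_i,\qquad \Sigma=\sum_{i=1}^N\sqrt{\alpha_i},\qquad \zeta=1+\kappa R .
\]

\subsection{Known rates in subgradient norm and function value}

In Euclidean space the worst case of the PPA is known exactly. The bound on the function value is due to Taylor, Hendrickx and Glineur. They also conjectured the bound on the subgradient, which Gu and Yang proved.

\begin{theorem}[\cite{THG17,GY23}]\label{known}
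For $M=\R^n$, the PPA satisfies
\[
\|g_N\|\le\frac R\sigma,\qquad f(x_N)-f_*\le\frac{R^2}{4\sigma},
\]
and each bound is attained in dimension one.
\end{theorem}

These bounds are tight for the PPA, but other choices in Algorithm~\ref{alg} do better in $\R^n$. G\"uler's method \cite{Gul92} reduces the function gap to $O(R^2/\Sigma^2)$. The methods of Kim and Fessler \cite{KF21} and Lee, Park and Ryu \cite{LPR21} accelerate the decrease of the (sub)gradient norm. For smooth functions, the best methods with predetermined coefficients are now known \cite{GJP26}.

With negative curvature the picture is incomplete. Accelerated methods for function values, with constants that grow with $\zeta$, were given by Kim and Yang \cite{KY22} and, in proximal form, by Mart\'inez-Rubio and Pokutta \cite{MP23}. In the other direction, Hamilton and Moitra \cite{HM21} and Criscitiello and Boumal \cite{CB22,CB23} showed that gradient methods on hyperbolic space need about $\zeta$ queries, up to logarithms. In the bounds of \cite{CB23} for general deterministic algorithms, this cost is only added to a term that depends on the accuracy. Those authors conjectured that curvature multiplies that term, as it does in the upper bounds, and proved this in the Lipschitz case for a restricted class of algorithms. This leads to the following question.

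\begin{question}\label{question}
For given $\alpha_1,\dots,\alpha_N$, $R$ and $\kappa$, what is the smallest subgradient norm that a proximal algorithm can guarantee? When is it $R/\sigma$?
\end{question}

\subsection{Contribution and organization}

We answer Question~\ref{question} in two theorems.

Theorem~\ref{thm:exact} states that, without a lower bound on the curvature, both bounds of Theorem~\ref{known} are the exact minimax values over all proximal algorithms. The PPA is already optimal up to a factor $1+o(1)$ on hyperbolic space when $N=o(\zeta/\log\zeta)$.

Theorem~\ref{thm:order} states that for every $\kappa$ the minimax subgradient norm and function gap are, up to absolute constants, $\Gamma$ and $R\Gamma$, where
\begin{equation}\label{Gamma}
\Gamma=\min\Bigl\{\frac R\sigma,\ \frac{\zeta R}{\Sigma^2}\Bigr\}.
\end{equation}
For a constant step size $\alpha$ we have $\Gamma=\frac{R}{\alpha N}\min\{1,\zeta/N\}$. Thus acceleration begins at $N\asymp\zeta$, and from then on curvature costs a factor of order $\zeta$. Corollary~\ref{cor:smooth} transfers the lower bound to smooth functions and all deterministic first-order methods. This gives the multiplicative dependence on curvature expected in \cite{CB23} for the smooth convex case.

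Section~\ref{sec:minimax} formulates the minimax problem and reduces lower bounds to the construction of a single function. Section~\ref{sec:worst} constructs the worst-case functions. Section~\ref{sec:inertial} gives the matching algorithm, which uses only extrapolation along geodesics. The theorems are proved in Section~\ref{sec:proof}, and Section~\ref{sec:remarks} concludes.

\section{The minimax problem and its reduction}\label{sec:minimax}

\subsection{Formulation and the bound for the PPA}

For fixed step sizes and $R$, define
\[
\mathcal G_\kappa=\sup_{M,\,x_0}\ \inf_{\text{algorithm}}\ \sup_f\ |\partial f|(\hat x),
\qquad
\mathcal V_\kappa=\sup_{M,\,x_0}\ \inf_{\text{algorithm}}\ \sup_f\ \bigl(f(\hat x)-f_*\bigr).
\]
Here $M$ ranges over Hadamard manifolds of any dimension with curvature in $[-\kappa^2,0]$, and $f\in\mathcal F(M)$ has a minimizer within distance $R$ of $x_0$. We write $\kappa=\infty$ when no lower bound on the curvature is imposed.

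We use three standard facts; see \cite{Bac14} for the first two and \cite{Pet16} for the third. The function $d$ is convex on $M\times M$. The point $x=\prox_{\alpha f}(y)$ exists, is unique, and satisfies
\begin{equation}\label{prox}
2\alpha\bigl(f(x)-f(p)\bigr)\le d(y,p)^2-d(x,p)^2-d(x,y)^2\qquad\text{for all }p\in M.
\end{equation}
Finally, for $u\in M$ and $r=d(x,u)$, the Hessian comparison theorem gives
\begin{equation}\label{hess}
\nabla^2\bigl(\tfrac12d(\cdot,u)^2\bigr)(x)\preceq \kappa r\coth(\kappa r)\,I\preceq(1+\kappa r)I .
\end{equation}

The bounds of Theorem~\ref{known} follow from \eqref{prox} and convexity. A potential-function proof in the Euclidean case appears in \cite{BT26}.

\begin{lemma}\label{lem:ppa}
On every Hadamard manifold the PPA satisfies $\|g_N\|\le R/\sigma$ and $f(x_N)-f_*\le R^2/(4\sigma)$.
\end{lemma}

\begin{proof}
Put $\delta_k=f(x_k)-f_*$, $d_k=d(x_k,x_*)$ and $\sigma_k=\sum_{i\le k}\alpha_i$. Taking $p=x_{k-1}$ and $p=x_*$ in \eqref{prox} gives
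\begin{equation}\label{descent}
\delta_k+\alpha_k\|g_k\|^2\le\delta_{k-1},\qquad d_k^2+2\alpha_k\delta_k+\alpha_k^2\|g_k\|^2\le d_{k-1}^2 .
\end{equation}
For $k\ge2$ the subgradient inequality gives $\delta_{k-1}-\delta_k\le\alpha_k\|g_{k-1}\|\|g_k\|$, so $\|g_k\|\le\|g_{k-1}\|$. Adding $2\sigma_{k-1}$ times the first inequality of \eqref{descent} to the second shows that $d_k^2+2\sigma_k\delta_k+\sigma_k^2\|g_k\|^2$ is nonincreasing. It is at most $R^2$ for $k=1$, and the first bound follows. The second follows from $d_N^2+\sigma^2\|g_N\|^2\ge2\sigma d_N\|g_N\|\ge2\sigma\delta_N$.
\end{proof}

\subsection{Chains}

Multiplying $d$ by $\kappa$ and $f$ by $\kappa^2$ preserves the proximal mapping, and multiplies $R$ and all subgradient norms by $\kappa$. It is therefore enough to study hyperbolic space of curvature $-1$. We use the half-space model $\HH^{n+1}=\{(v,t):v\in\R^n,\ t>0\}$ with metric $(|dv|^2+dt^2)/t^2$, where $|\cdot|$ is the Euclidean norm. In this model
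\begin{equation}\label{cosh}
\cosh d\bigl((v,t),(v',t')\bigr)=\frac{|v-v'|^2+t^2+t'^2}{2tt'} .
\end{equation}
The sets $\{v_j\ge0\}$ and $B=\{|v-c|^2+t^2\le\varrho^2\}$ are hyperbolic half-spaces, hence convex. For $x=(v,t)$,
\begin{equation}\label{dist}
\sinh d(x,\{v_j=0\})=\frac{|v_j|}t,\qquad
\sinh d(x,B)=\frac{(|v-c|^2+t^2-\varrho^2)_+}{2\varrho t}.
\end{equation}

Let $n\ge2N+2$. Let $M$ be either $\HH^{n+1}$ with $x_0=(0,1)$, or $\R^n$ with coordinates $v$ and $x_0=0$. Orthogonal maps of $v$ are isometries of $M$ that fix $x_0$. For $0\le k\le N$ put
\[
V_k=\{v\in\R^n: v_{k+1}=\dots=v_{N+1}=0\},\qquad S_k=\{x\in M: v\in V_k\}.
\]

\begin{definition}[Chain]
A function $f\in\mathcal F(M)$ is a \emph{chain} if it is invariant under orthogonal maps of $(v_{N+2},\dots,v_n)$ and $\prox_{\alpha_kf}(S_{k-1})\subset S_k$ for $1\le k\le N$.
\end{definition}

The next lemma is the classical resisting-oracle argument \cite{NY83,CDHS20} in this setting.

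\begin{lemma}\label{lem:resist}
Let $f$ be a chain. For every proximal algorithm there is an orthogonal map $Q$ such that the output of the algorithm on $f\circ Q^{-1}$ lies in $QS_N$.
\end{lemma}

\begin{proof}
The function $f\circ Q^{-1}$ depends only on the first $N+1$ columns $u_1,\dots,u_{N+1}$ of $Q$; denote it by $f_u$. Regard $\hat x$ as $y_{N+1}$. When $y_k$ is announced, choose a unit vector $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and to the $v$-parts of $y_1,\dots,y_k$. This is possible because $n\ge2N+2$. Let $W_k$ be the span of these $v$-parts and $u_1,\dots,u_k$. For $k\le N$, complete the frame provisionally by vectors $u_{k+1},\dots,u_{N+1}\perp W_k$, and answer with $x_k=\prox_{\alpha_kf_u}(y_k)$ and $f_u(x_k)$.

By uniqueness, $x_k$ is fixed by every orthogonal map that fixes $W_k$ pointwise and fixes all the $u_j$. So its $v$-part lies in $W_k+\operatorname{span}\{u_j\}$. By the chain property it is orthogonal to $u_j$ for $j>k$, so it lies in $W_k$. Two completions differ by an orthogonal map fixing $W_k$ pointwise, and such a map fixes $y_k$ and $x_k$. Hence the answer is the same for all completions, including the final frame. By the choice of $u_{N+1}$, we have $\hat x\in QS_N$.
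\end{proof}

The proof uses only uniqueness of the answer and its equivariance under isometries. It therefore remains valid when $\frac12d^2$ is replaced by another function of $d$ for which the minimizer exists and is unique.

\section{The worst-case functions}\label{sec:worst}

\subsection{Heuristics}

This subsection is motivation only. The worst case of Theorem~\ref{known} is $\eps\,d(\cdot,x_*)$. It is easy for a general algorithm, because one proximal step reveals the direction of $x_*$. To hide that direction we impose constraints $v_j\ge0$ and add convex terms that press the undiscovered coordinates against these constraints.

We do this in two ways. The first adds terms of very small total slope, which preserves the leading constant. The second starts from $\log t+q(v)/t^2$, where $q$ is strongly convex on $\R^n$. Its minimum over $t$ is $\frac12\log q(v)$ plus a constant. Travelling a hyperbolic distance $R$ then amounts to solving a Euclidean problem to accuracy $e^{-R}$, and the usual logarithm of the accuracy becomes the factor $R$.

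In the next two subsections $M=\HH^{n+1}$, the function $\iota(v)$ is the indicator of $\{v_1,\dots,v_{N+1}\ge0\}$, and $b=(b_1,\dots,b_{N+1},0,\dots,0)\in\R^n$.

\subsection{The function for the exact constant}

\begin{lemma}\label{lem:exact}
Let $R\ge1$ and $\omega=N(8+\log R)/R<1$. Let $\eps>0$ and $D\ge0$ satisfy $D+\eps\sigma=(1-\omega)R$. There is a chain $f$ with $d(x_0,x_*)\le R$ such that $|\partial f|\ge\eps$ and $f-f_*\ge\eps D$ on $S_N$.
\end{lemma}

\begin{proof}
Put $\eta=1/R$, so that $N\eta\le1$. Let $b_1=1$ and, for $1\le k\le N$,
\[
s_k=(1+N\eta)\alpha_k\eps,\qquad \varrho_k=\tfrac18e^{-s_k}b_k,\qquad b_{k+1}=\tfrac1{16}\eta\varrho_k .
\]
Let $t_*=\frac12e^{-D}b_{N+1}$, $x_*=(b,t_*)$, and
\[
c^k=(b_1,\dots,b_k,-\varrho_k/2,0,\dots,0),\qquad B_k=\{|v-c^k|^2+t^2\le\varrho_k^2\}.
\]
Define
\[
f(x)=\eps\,d(x,x_*)+\eps\eta\sum_{k=1}^Nd(x,B_k)+\iota(v).
\]
This function belongs to $\mathcal F(M)$ and has the required invariance.

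\smallskip\noindent(i) \emph{Values and subgradients.} Each term of $b_1,\dots,b_{N+1},t_*$ is at most half the preceding one. Hence
\begin{equation}\label{inside}
|(b,t_*)-(c^k,0)|\le\varrho_k/2+2b_{k+1}\le\varrho_k .
\end{equation}
So $x_*\in B_k$ for all $k$, $f(x_*)=0$, and $f\ge\eps\,d(\cdot,x_*)$. The subgradient inequality then gives $|\partial f|\ge\eps$ away from $x_*$. On $S_N$, \eqref{dist} gives $d(\cdot,x_*)\ge\arsinh(2e^D)>D$.

\smallskip\noindent(ii) \emph{The initial distance.} By \eqref{cosh}, $e^{d(x_0,x_*)}\le(|b|^2+1+t_*^2)/t_*\le3/t_*$. Since $\eps\sigma\le R$ and $1+\log768<8$,
\[
d(x_0,x_*)\le\log6+D+N\log(128R)+(1+N/R)\eps\sigma\le(1-\omega)R+N(8+\log R)=R .
\]

\noindent(iii) \emph{The chain property.} Let $y\in S_{k-1}$ and $x=(v,t)=\prox_{\alpha_kf}(y)$. Let $\bar y$ be the point of $\operatorname{dom}f$ nearest to $y$. By \eqref{cosh}, setting the coordinates $k,\dots,N+1$ of a point to zero can only bring it closer to $y$, so $\bar y\in S_{k-1}$. Add \eqref{prox} for $f$ with $p=\bar y$ to \eqref{prox} for $\iota$ with $p=x$. Since $f$ is $(1+N\eta)\eps$-Lipschitz on its domain, we obtain
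\[
d(x,\bar y)^2\le\alpha_k\bigl(f(\bar y)-f(x)\bigr)\le s_k\,d(x,\bar y).
\]
Thus $v_k\le t\sinh s_k$ by \eqref{dist}. With $r^2=|v-b|^2+t^2$, the Cauchy--Schwarz inequality gives $b_k\le(b_k-v_k)+t\sinh s_k\le r\cosh s_k$. Hence $r\ge8\varrho_k$.

For $i\ge k$, put $P_i=|v-c^i|^2+t^2$. By \eqref{inside}, $\frac78r\le\sqrt{P_i}\le\frac98r$, so $x\notin B_i$. Differentiating \eqref{dist} and \eqref{cosh} gives
\[
\frac{\partial\, d(x,B_i)}{\partial v_j}=\frac{2(v_j-c^i_j)}{\sqrt{(P_i-\varrho_i^2)^2+4\varrho_i^2t^2}},\qquad
\frac{\partial\, d(x,x_*)}{\partial v_j}=\frac{2(v_j-b_j)}{\sqrt{(r^2+t_*^2)^2-4t^2t_*^2}} .
\]
The first denominator lies between $P_i-\varrho_i^2$ and $P_i+\varrho_i^2$, and the second between $r^2-t_*^2$ and $r^2+t_*^2$. As $\varrho_i,t_*\le r/8$, both lie in $[r^2/2,2r^2]$.

Suppose that $v_j>0$ for some $k<j\le N+1$. The terms $d(x,B_i)$ with $i<j-1$ have $c^i_j=0$, so they are nondecreasing in $v_j\ge0$. The derivative of $d(x,B_{j-1})$ is at least $\varrho_{j-1}/(2r^2)$. The derivatives of $d(x,x_*)$ and of $d(x,B_i)$, $i\ge j$, are at least $-4b_j/r^2$. The last two groups therefore contribute at least
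\[
\frac{\eps}{r^2}\Bigl(\frac{\eta\varrho_{j-1}}2-4(1+N\eta)b_j\Bigr)\ge0
\]
to the derivative of $f$. The derivative of $d(x,y)^2$ in $v_j$ is positive. A small decrease of $v_j$ thus lowers the proximal objective, a contradiction. Hence $x\in S_k$.
\end{proof}

\subsection{The function for the curvature factor}

\begin{lemma}\label{lem:curv}
Let $R\ge4$ and $0<\eps\le\min\{R/(16\sigma),\,R^2/(48\Sigma)^2\}$. There is a chain $f$ with $d(x_0,x_*)\le R$ such that $|\partial f|\ge\eps/2$ and $f-f_*\ge\eps R/2$ on $S_N$.
\end{lemma}

\begin{proof}
Put $s_k=\alpha_k\eps$ and
\[
\rho_1=1,\qquad \rho_{k+1}=\rho_ke^{-2s_k-6\sqrt{s_k}}\quad(1\le k\le N),\qquad\rho_{N+2}=0 .
\]
Let $b_k=\sqrt{\rho_k(\rho_k-\rho_{k+1})}$ for $k\le N+1$. For $k\le N$ define
\[
a_k=\frac{\rho_k+\rho_{k+1}}{b_k},\qquad
\psi_k(v)=\rho_k-a_kv_k+\sum_{j=k+1}^{N+1}\frac{b_j}{\rho_j}v_j .
\]
Since $b_j^2/\rho_j=\rho_j-\rho_{j+1}$, we have $\psi_k(b)=0$ and $|b|\le1$. With $q_*=e^{-R}\rho_{N+1}^2$, set
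\begin{equation}\label{hard}
\begin{aligned}
q(v)&=|v-b|^2+\max\{0,\psi_1(v),\dots,\psi_N(v)\}^2+q_*+\iota(v),\\
f(v,t)&=\eps\Bigl(\log t+\frac{q(v)}{t^2}\Bigr).
\end{aligned}
\end{equation}
This function is proper and lower semicontinuous, and has the required invariance.

\smallskip\noindent(i) \emph{Convexity.} The functions $1/t$ and $v_j/t$ are linear coordinates of the hyperboloid model. Hence every linear combination $\ell$ of them satisfies $\ell''=\ell$ along unit-speed geodesics, and $(\ell_+)^2$ is convex. This covers $q_*/t^2$ and $((\psi_k/t)_+)^2$. It remains to treat $\log t+|w|^2$, where $w=(v-b)/t$. Using $|v'|^2+t'^2=t^2$ and $v'/t=w'+wt'/t$, we get
\[
-(\log t)''=1-\frac{t'^2}{t^2}=\frac{|v'|^2}{t^2}\le2|w'|^2+2|w|^2=(|w|^2)'' .
\]
Thus $f\in\mathcal F(M)$.

\smallskip\noindent(ii) \emph{Values, subgradients and the initial distance.} The minimum of $f(v,\cdot)$ is $\frac\eps2(1+\log(2q(v)))$, attained at $t^2=2q(v)$. So $x_*=(b,\sqrt{2q_*})$, and \eqref{cosh} gives
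\[
d(x_0,x_*)\le\log\frac{3}{\sqrt{2q_*}}\le1+\frac R2+2\eps\sigma+6\sqrt\eps\,\Sigma\le R .
\]
On $V_N$ we have $q\ge q_*+b_{N+1}^2=(1+e^R)q_*$, so $f-f_*\ge\eps R/2$ on $S_N$.

Let $g\in\partial f(v,t)$ with $v\in V_N$. In coordinates, $g$ is a Fr\'echet subgradient of $f$. As a covector it therefore equals $\eps\,(p/t^2,\ 1/t-2q(v)/t^3)$ with $p\in\partial q(v)$. Since $q$ is $2$-strongly convex, $|p|^2\ge4(q(v)-q_*)\ge2q(v)$. With $\nu=2q(v)/t^2$,
\[
\|g\|^2=\eps^2\Bigl(\frac{|p|^2}{t^2}+(1-\nu)^2\Bigr)\ge\eps^2\bigl(\nu+(1-\nu)^2\bigr)\ge\frac34\eps^2 .
\]

\noindent(iii) \emph{A hyperbolic proximal step is a Euclidean one.} Let $(v,t)=\prox_{\alpha_kf}(\bar v,\bar t)$, let $r$ be the distance between these two points, and put $s=s_k$. The point $(v,t)$ minimizes $s(\log t+q/t^2)+\Omega(C)$, where $C=\cosh r$ is given by \eqref{cosh} and $\Omega=\frac12\arcosh^2$. Note that $\Omega'(C)=r/\sinh r$, read as $1$ at $r=0$. Optimality in $v$ says that
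\[
v=\argmin_{z\in\R^n}\Bigl\{\lambda q(z)+\frac12|z-\bar v|^2\Bigr\},\qquad\text{where}\quad\frac s\lambda=\Omega'(C)\,\frac t{\bar t}.
\]
Since $t\,\partial C/\partial t=t/\bar t-C$, optimality in $t$ gives
\begin{equation}\label{lambda}
\frac s\lambda=C\,\Omega'(C)-s+\frac{2sq(v)}{t^2}\ge C\,\Omega'(C)-s .
\end{equation}
If $r\ge s$, the right side is $r\coth r-s\ge s\coth s-s=2s/(e^{2s}-1)$. If $r\le s$, then $t/\bar t\ge e^{-r}$ gives $s/\lambda\ge2r/(e^{2r}-1)\ge2s/(e^{2s}-1)$. Hence, wherever the query lies,
\begin{equation}\label{Lambda}
2\lambda\le\Lambda:=e^{2s_k}-1 .
\end{equation}

\noindent(iv) \emph{The chain property.} We show that the Euclidean proximal step maps $V_{k-1}$ into $V_k$ whenever \eqref{Lambda} holds. Put $z=\rho_k/\rho_{k+1}-1$. From $\Lambda\le2se^{2s}$ we get $1+2\sqrt\Lambda\le e^{s+3\sqrt s}$, so $z\ge4\Lambda+4\sqrt\Lambda$. Also $a_k^2=\frac{(2+z)^2}{z(1+z)}\le1+\frac4z$. Therefore
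\begin{equation}\label{gap}
\Lambda(2+a_k^2)\le3\Lambda+\sqrt\Lambda\le z .
\end{equation}

Let $\bar v\in V_{k-1}$, and let $q_k\le q$ be obtained by omitting $\psi_{k+1},\dots,\psi_N$ from \eqref{hard}. Let $v$ minimize $\lambda q_k+\frac12|\cdot-\bar v|^2$ over $V_k$, and put $m=\max\{0,\psi_1(v),\dots,\psi_k(v)\}$.

We claim that $m\ge\rho_{k+1}$. Otherwise $\rho_k-a_kv_k<\rho_{k+1}$, so $a_kv_k>z\rho_{k+1}>0$ and $a_k(b_k-v_k)<2\rho_{k+1}$. Since $\partial\psi_i/\partial v_k\ge-a_k$ for $i\le k$, optimality in $v_k$ gives $v_k\le2\lambda(b_k-v_k+a_km)$. Multiplying by $a_k/\rho_{k+1}$ yields $z<\Lambda(2+a_k^2)$, which contradicts \eqref{gap}.

Now let $k<j\le N+1$. The functions $\psi_1,\dots,\psi_k$ all have slope $b_j/\rho_j$ in $v_j$. So every subgradient at $v$ of the finite part of $q_k$ has $j$th component $-2b_j+2mb_j/\rho_j\ge0$. Because of the constraints $v_j\ge0$, the point $v$ minimizes $\lambda q_k+\frac12|\cdot-\bar v|^2$ over all of $\R^n$. Finally, each omitted piece satisfies $\psi_j(v)=\rho_j\le m$, so $q(v)=q_k(v)$. Hence $v\in V_k$ is also the minimizer for $q$.
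\end{proof}

\subsection{The flat case}

For small $\kappa R$ we use a weighted version of the classical maximum of coordinates \cite{NY83}.

\begin{lemma}\label{lem:flat}
On $\R^n$ there is a chain $f$ with $|x_*|\le R$ such that $|\partial f|\ge R/(4\Sigma^2)$ and $f-f_*\ge R^2/(8\Sigma^2)$ on $S_N$.
\end{lemma}

\begin{proof}
Let $h_k=\sqrt{\alpha_k}$ for $k\le N$, $h_{N+1}=\Sigma$, and $c=R^2/(8\Sigma^3)$. Put $a_k=\sqrt{c/h_k}$, $\ell_k=c\sum_{j=k}^{N+1}h_j$, and
\[
f(v)=\max\{0,\ \ell_1-a_1v_1,\ \dots,\ \ell_{N+1}-a_{N+1}v_{N+1}\}.
\]
The point with coordinates $\ell_k/a_k$ is a minimizer, and its squared norm is at most $(2c\Sigma)^2\cdot2\Sigma/c=R^2$. On $S_N$ we have $f\ge\ell_{N+1}=c\Sigma>0$. So subgradients there are convex combinations of the vectors $-a_ke_k$, and their squared norm is at least $1/\sum_ka_k^{-2}=c/(2\Sigma)$.

For a query in $S_{k-1}$, apply the proximal step to $\max_{i\le k}(\ell_i-a_iv_i)$. The result lies in $S_k$ and has $v_k\le\alpha_ka_k$, so this maximum is at least $\ell_k-\alpha_ka_k^2=\ell_{k+1}$ there. The truncated function thus agrees with $f$ at that point, which is therefore the proximal point of $f$.
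\end{proof}

\section{The inertial coefficients}\label{sec:inertial}

In this section $M$ is any Hadamard manifold with curvature at least $-\kappa^2$. We use the inertial PPA
\begin{equation}\label{inertial}
y_1=x_0,\qquad x_k=\prox_{\alpha_kf}(y_k),\qquad y_{k+1}=\exp_{x_k}\bigl(-\theta_k\log_{x_k}x_{k-1}\bigr),\quad\theta_k\ge0 .
\end{equation}
The analysis uses two inequalities of the type introduced by Alvarez and Attouch \cite{AA01}. Fix $u\in M$ and put
\[
\delta_k=f(x_k)-f(u),\quad \phi_k=\tfrac12d(x_k,u)^2,\quad \Delta_k=\phi_k-\phi_{k-1},\quad m_k=d(x_k,x_{k-1}),
\]
with $\theta_0=m_0=\Delta_0=0$. Inequality \eqref{prox} with $p=x_{k-1}$ reads
\begin{equation}\label{ineqA}
\delta_k+\frac{m_k^2}{2\alpha_k}+\frac{\alpha_k}2\|g_k\|^2\le\delta_{k-1}+\frac{\theta_{k-1}^2m_{k-1}^2}{2\alpha_k}.
\end{equation}
Suppose that
\begin{equation}\label{cond}
1+\kappa\max\{d(x_{k-1},u),\,d(y_{k+1},u)\}\le\xi_k .
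\end{equation}
Let $\gamma$ be the geodesic with $\gamma(-1)=x_{k-1}$, $\gamma(0)=x_k$ and $\gamma(\theta_k)=y_{k+1}$. By \eqref{hess} and convexity of balls, $\frac12d(\gamma(s),u)^2-\frac12\xi_km_k^2s^2$ is concave on $[-1,\theta_k]$. Hence
\[
\tfrac12d(y_{k+1},u)^2\le\phi_k+\theta_k\Delta_k+\tfrac12\xi_k\theta_k(1+\theta_k)m_k^2 .
\]
We combine this with \eqref{prox} for $p=u$. If $k=1$, or if \eqref{cond} holds for the index $k-1$, then
\begin{equation}\label{ineqB}
\alpha_k\delta_k+\Delta_k+\frac{\alpha_k^2}2\|g_k\|^2\le\theta_{k-1}\Delta_{k-1}+\frac{\xi_{k-1}}2\theta_{k-1}(1+\theta_{k-1})m_{k-1}^2 .
\end{equation}
In the next two lemmas, \eqref{inertial} is run for $J$ steps, $h_k=\sqrt{\alpha_k}$, and $T=\sum_{k=1}^Jh_k$.

\subsection{Reducing the function value}

We use G\"uler's method with extra damping. The idea of increasing the damping with the curvature is from \cite{AOBL20,KY22,MP23}. Let $\xi=3\zeta$ and $A_0=\beta_0=0$. Define $\beta_k\ge0$, $A_k$ and $\theta_{k-1}$ by
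\begin{equation}\label{coef1}
\xi\alpha_k\beta_k(1+\beta_k)=A_{k-1},\qquad A_k=A_{k-1}+\alpha_k(1+\beta_k),\qquad\theta_{k-1}=\frac{\beta_{k-1}}{1+\beta_k}.
\end{equation}

\begin{lemma}\label{lem:value}
With the coefficients \eqref{coef1}, $f(x_J)-f_*\le6\zeta R^2/T^2$.
\end{lemma}

\begin{proof}
Take $u=x_*$ and $\xi_k=\xi$. Put $E_0=\phi_0\le R^2/2$ and
\[
E_k=A_k\delta_k+\phi_k+\beta_k\Delta_k+\tfrac12\xi\beta_k(1+\beta_k)m_k^2 .
\]
Add $A_{k-1}$ times \eqref{ineqA}, which is omitted for $k=1$, to $1+\beta_k$ times \eqref{ineqB}. On the right, the coefficient of $\frac12\xi m_{k-1}^2$ is $\beta_{k-1}(\beta_k\theta_{k-1}+1+\theta_{k-1})=\beta_{k-1}(1+\beta_{k-1})$. So $E_k\le E_{k-1}$ whenever \eqref{ineqB} holds.

We verify \eqref{cond} by induction. Write $d_k=d(x_k,u)$. The triangle inequality gives $\Delta_k\ge-d_km_k-m_k^2/2$. Since $\xi\ge2$,
\[
2E_k\ge(d_k-\beta_km_k)^2+(\beta_km_k)^2 .
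\]
Thus $E_k\le R^2/2$ implies $d_k+\beta_km_k\le\sqrt5R$. As $\theta_k\le\beta_k$, both $x_k$ and $y_{k+1}$ lie within $3R$ of $u$. The same holds for $x_{k-1}$ by the previous step. So \eqref{cond} holds for the index $k$, and the induction continues. We obtain $\delta_J\le R^2/(2A_J)$.

By \eqref{coef1}, $\xi(A_k-A_{k-1})^2/\alpha_k=A_{k-1}+\xi\alpha_k(1+\beta_k)\ge A_k$. Hence $\sqrt{A_k}-\sqrt{A_{k-1}}\ge h_k/(2\sqrt\xi)$, and $A_J\ge T^2/(4\xi)$.
\end{proof}

\subsection{Reducing the subgradient norm}

As in \cite{KF21,LPR21}, we now compute the coefficients backwards and compare with the last iterate. The extra damping must vanish as that iterate is approached. Put $T_k=\sum_{j=k}^Jh_j$ and $\xi_k=1+T_k/(24T)$. Let $p_J=1$, and for $k=J-1,\dots,1$ define $p_k>\xi_k$ and $\theta_k$ by
\begin{equation}\label{coef2}
\begin{gathered}
\alpha_k(p_k-\xi_k)(p_k+1)=\alpha_{k+1}p_{k+1}(p_{k+1}+\xi_k),\\
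\theta_k=\frac{\alpha_{k+1}p_{k+1}}{\alpha_k(p_k+1)}=\frac{p_k-\xi_k}{p_{k+1}+\xi_k}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:grad}
Let $f(x_0)<\infty$, use the coefficients \eqref{coef2}, and let $D=f(x_0)-\min_{0\le k\le J}f(x_k)$. If $\kappa^2T^2D\le1/5000$, then $\min_{1\le k\le J}\|g_k\|^2\le16D/T^2$.
\end{lemma}

\begin{proof}
(i) \emph{Size of the coefficients.} Put $U_k=\alpha_kp_k(p_k+1)$ and $U_{J+1}=0$. By \eqref{coef2} and $p_J=1$, we have $U_k-U_{k+1}\ge\alpha_k(p_k+1)\ge h_k\sqrt{U_k}$. Hence $\sqrt{U_k}-\sqrt{U_{k+1}}\ge h_k/2$, and
\begin{equation}\label{size}
h_k(p_k+1)\ge\sqrt{U_k}\ge\frac{T_k}2,\qquad
\frac{\theta_kh_k}{h_{k+1}}=\frac{h_{k+1}p_{k+1}}{h_k(p_k+1)}\le\sqrt{\frac{U_{k+1}}{U_k}}\le1 .
\end{equation}

\noindent(ii) \emph{Verification of \eqref{cond} for $u=x_J$.} By \eqref{ineqA} and \eqref{size}, $f(x_k)+m_k^2/(2\alpha_k)$ is nonincreasing and at most $f(x_0)$. So $m_k\le h_k\sqrt{2D}$ and $\theta_km_k\le h_{k+1}\sqrt{2D}$. Both $x_{k-1}$ and $y_{k+1}$ therefore lie within $2T_k\sqrt{2D}$ of $x_J$. The hypothesis gives $2\kappa\sqrt{2D}\le1/(24T)$, so \eqref{cond} holds for all $k<J$.

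\smallskip\noindent(iii) \emph{The weighted sum.} Let $A_0=1$, $A_k=A_{k-1}(1+1/p_k)$ and $\beta_k=A_{k-1}/(\alpha_kp_k)$. Then
\[
A_{k-1}+\alpha_k\beta_k=A_k,\qquad\beta_{k+1}\theta_k=\beta_k,\qquad p_{k+1}\theta_k+\xi_k(1+\theta_k)=p_k .
\]
Put $E_0=\delta_0$ and $E_k=A_k\delta_k+\beta_k\Delta_k+\frac12\beta_kp_km_k^2$. By these identities, $A_{k-1}$ times \eqref{ineqA} plus $\beta_k$ times \eqref{ineqB} is
\[
E_k+\tfrac12A_k\alpha_k\|g_k\|^2\le E_{k-1}.
\]
Since $\delta_J=0$, $\Delta_J=-m_J^2/2$ and $p_J=1$, we have $E_J=0$. Therefore
\begin{equation}\label{weighted}
\sum_{k=1}^JA_k\alpha_k\|g_k\|^2\le2\delta_0\le2D .
\end{equation}

\noindent(iv) \emph{The total weight.} Put $Z_k=A_{k-1}U_k=A_k\alpha_kp_k^2$, so that $Z_J=A_J\alpha_J$. Multiplying the first line of \eqref{coef2} by $A_k$ gives
\[
Z_k-Z_{k+1}=A_k\alpha_k+\frac{T_k}{24T}\Bigl(\frac{p_k+1}{p_k^2}Z_k+\frac{Z_{k+1}}{p_{k+1}+1}\Bigr),\qquad k<J .
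\]
In particular $Z_k\le Z_1$. We have $(p_k+1)/p_k^2\le4/(p_k+1)$ and $T_k/T_{k+1}\le1+h_k/h_{k+1}$. By \eqref{size}, the last term above is at most $Z_1(10h_k+2h_{k+1})/(24T)$. These bounds sum to at most $Z_1/2$. Hence $\sum_kA_k\alpha_k\ge Z_1/2=U_1/2\ge T^2/8$, and \eqref{weighted} gives the claim.
\end{proof}

\subsection{The combined algorithm}

\begin{lemma}\label{lem:combined}
There is a proximal algorithm with $|\partial f|(\hat x)\le1240\,\zeta R/\Sigma^2$.
\end{lemma}

\begin{proof}
If some $\sqrt{\alpha_i}\ge\Sigma/4$, the PPA gives $R/\sigma\le16R/\Sigma^2$. Assume that this is not so, and call the sum of the $\sqrt{\alpha_i}$ over a set of steps its \emph{length}. Some initial segment of the steps has length in $[\Sigma/4,\Sigma/2]$. Using \eqref{coef1} on it, we reach a point with $f-f_*\le96\zeta R^2/\Sigma^2$.

Let $\tau=\Sigma/(250\zeta)$. Cut the remaining steps into consecutive blocks, closing a block as soon as its length $T$ is at least $\tau$, and ignore an incomplete last block. The blocks have total length at least $\Sigma/2-\tau\ge\Sigma/4$. Start each block at the point of lowest function value found so far. Use \eqref{coef2} if $T\le2\tau$, and the PPA otherwise. Output the point $x_k$ with the smallest $\|g_k\|$, and call this norm $\eps$.

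Let $D$ be the decrease of the lowest function value during a block. If $T>2\tau$, the last step of the block has length greater than $T/2$, and \eqref{descent} gives $D\ge\eps^2T^2/4$. If $T\le2\tau$, Lemma~\ref{lem:grad} gives $D\ge\min\{\eps^2T^2/16,\,1/(5000\kappa^2T^2)\}$, with $1/0=\infty$. In both cases $D\ge\mu T$, where
\[
\mu=\min\Bigl\{\frac{\eps^2\tau}{16},\ \frac1{40000\,\kappa^2\tau^3}\Bigr\}.
\]
Summing over the blocks gives $\mu\le384\,\zeta R^2/\Sigma^3$. Since $\zeta\ge\kappa R$, the second entry of the minimum exceeds $390\,\zeta R^2/\Sigma^3$. So $\mu$ equals the first entry, and $\eps^2\le16\cdot384\cdot250\,\zeta^2R^2/\Sigma^4\le(1240\,\zeta R/\Sigma^2)^2$.
\end{proof}

\section{Proof of the main results}\label{sec:proof}

By Lemma~\ref{lem:resist}, a lower bound that holds on $S_N$ for a chain holds at the output of every proximal algorithm, for a rotated copy of that chain. Apply this to Lemma~\ref{lem:exact}, once with $D=0$ and once with $D=\eps\sigma=(1-\omega)R/2$, and rescale to curvature $-\kappa^2$. Together with Lemma~\ref{lem:ppa}, this proves the first theorem. Its last statement follows by letting $\kappa\to\infty$.

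\begin{theorem}\label{thm:exact}
Let $\alpha_1,\dots,\alpha_N>0$ and $\kappa R\ge1$, and suppose that $\omega=N(8+\log(\kappa R))/(\kappa R)<1$. Then
\[
(1-\omega)\frac R\sigma\le\mathcal G_\kappa\le\frac R\sigma,\qquad
(1-\omega)^2\frac{R^2}{4\sigma}\le\mathcal V_\kappa\le\frac{R^2}{4\sigma}.
\]
The lower bounds hold on the hyperbolic space of curvature $-\kappa^2$ in any dimension at least $2N+3$. Consequently, for all step sizes and all $R>0$,
\[
\mathcal G_\infty=\frac{R}{\sum_{i=1}^N\alpha_i},\qquad\mathcal V_\infty=\frac{R^2}{4\sum_{i=1}^N\alpha_i},
\]
and the PPA attains both values.
\end{theorem}

Now let $0\le\kappa<\infty$ be arbitrary, and recall $\Gamma$ from \eqref{Gamma}. Choosing the better of the guarantees in Lemmas~\ref{lem:ppa} and \ref{lem:combined} gives $\mathcal G_\kappa\le1240\,\Gamma$. In the same way, Lemmas~\ref{lem:ppa} and \ref{lem:value} give $\mathcal V_\kappa\le6R\Gamma$. For the lower bounds there are two cases.

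\smallskip\noindent(i) If $\kappa R\ge4$, then $\kappa R\ge\frac45\zeta$. After rescaling, Lemmas~\ref{lem:resist} and \ref{lem:curv} give $\mathcal G_\kappa\ge\eps/2$ and $\mathcal V_\kappa\ge\eps R/2$, where
\[
\eps=\min\Bigl\{\frac R{16\sigma},\ \frac{\kappa R^2}{2304\,\Sigma^2}\Bigr\}\ge\frac\Gamma{2880}.
\]

\noindent(ii) If $\kappa R<4$, then $\Gamma\le5R/\Sigma^2$. Lemmas~\ref{lem:resist} and \ref{lem:flat} give $\mathcal G_\kappa\ge\Gamma/20$ and $\mathcal V_\kappa\ge R\Gamma/40$.

\smallskip\noindent This proves the second theorem.

\begin{theorem}\label{thm:order}
For all $\alpha_1,\dots,\alpha_N>0$, $R>0$ and $0\le\kappa<\infty$,
\[
\frac{\Gamma}{6000}\le\mathcal G_\kappa\le1240\,\Gamma,\qquad
\frac{R\Gamma}{6000}\le\mathcal V_\kappa\le6R\Gamma,
\]
where
\[
\Gamma=\min\biggl\{\frac{R}{\sum_{i=1}^N\alpha_i},\ \frac{(1+\kappa R)R}{\bigl(\sum_{i=1}^N\sqrt{\alpha_i}\bigr)^2}\biggr\}.
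\]
If $\kappa R\ge4$, the lower bounds hold on the hyperbolic space of curvature $-\kappa^2$ in any dimension at least $2N+3$.
\end{theorem}

Finally, we pass to gradient oracles by infimal smoothing, a device used for lower bounds in \cite{GN15,CB23}. Call a differentiable function $F$ \emph{convex and $L$-smooth} if
\[
0\le F(p)-F(y)-\langle\nabla F(y),\log_yp\rangle\le\tfrac L2d(y,p)^2\qquad\text{for all }y,p .
\]
Let $\kappa=1$ and $4\le R\le N$. Take the function \eqref{hard} built for $N+1$ steps of size $2/L$, with $\eps=LR^2/(4608(N+1)^2)$. This choice satisfies the hypothesis of Lemma~\ref{lem:curv}. Define
\[
F(y)=\min_x\bigl\{f(x)+L\log\cosh d(x,y)\bigr\}.
\]
Along a unit-speed geodesic in either variable, $C=\cosh d$ satisfies $C''=C$ and $|C'|<C$. Hence $0<(\log C)''\le1$. Since $f$ is bounded below, the minimizer $x=P(y)$ exists and is unique. The function $F$ is convex because $d$ is jointly convex, and $\min F=F(x_*)=f_*$. At $y$, it has a subgradient and is touched from above by $f(x)+L\log\cosh d(x,\cdot)$, whose Hessian is at most $L$. So $F$ is differentiable and $L$-smooth, and $F(y)$ and $\nabla F(y)$ are determined by $y$, $x$ and $f(x)$. Moreover, optimality of $x$ gives
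\begin{equation}\label{transfer}
\|\nabla F(y)\|=L\tanh d(x,y)\ge|\partial f|(x),\qquad F(y)\ge f(x).
\end{equation}

The derivation of \eqref{lambda} applies to $P$ with $\Omega=\log$ and $s=\eps/L\le\frac12$. It gives $\lambda\le s/(1-s)\le2\eps/L=s_k$, so \eqref{Lambda} holds. Part (iv) of the proof of Lemma~\ref{lem:curv} then shows that $P(S_{k-1})\subset S_k$ for $1\le k\le N+1$.

A first-order method with $N$ queries and output $\hat y$ thus becomes an algorithm with $N+1$ queries to $P$ and output $P(\hat y)$. We apply Lemma~\ref{lem:resist} and the remark after it, then Lemma~\ref{lem:curv} and \eqref{transfer}. Rescaling, which preserves $L$, gives the following.

\begin{corollary}\label{cor:smooth}
Let $4\le\kappa R\le N$, and let $M$ be the hyperbolic space of curvature $-\kappa^2$ and dimension at least $2N+5$. For every deterministic method that evaluates $(F,\nabla F)$ at $N$ points and outputs $\hat y$, there is a convex and $L$-smooth $F$, with a minimizer within distance $R$ of $x_0$, such that
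\[
\|\nabla F(\hat y)\|\ge\frac{\kappa R}{10^4}\cdot\frac{LR}{(N+1)^2},\qquad
F(\hat y)-\min F\ge\frac{\kappa R}{10^4}\cdot\frac{LR^2}{(N+1)^2}.
\]
\end{corollary}

\section{Concluding remarks}\label{sec:remarks}

The bound $R/\sum_i\alpha_i$ was found as the worst case of one algorithm in Euclidean space. It is also the exact complexity of finding a small subgradient by proximal steps on Hadamard manifolds. When the curvature is bounded below, the PPA is optimal up to a constant precisely when $(\sum_i\sqrt{\alpha_i})^2/\sum_i\alpha_i=O(1+\kappa R)$. Beyond this threshold, extrapolation along geodesics attains the optimal order.

The lower bounds concern deterministic algorithms in dimension proportional to $N$; we have not treated randomized algorithms or fixed dimension. The constants in Theorem~\ref{thm:order} have not been optimized, and the exact value of $\mathcal G_\kappa$ for finite $\kappa$ remains to be determined.

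\end{document}
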